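# Curriculum Learning by Symmetry and Convexity: A Short Proof that Easy Examples Converge Faster

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Weinshall, Cohen and Amir (2018) on curriculum learning in linear regression. The theorem says that the expected progress of a stochastic gradient step decreases with the difficulty of the example and, under an explicit bound on the step size, increases with the distance from the optimum. We derive both claims, with the same assumptions and the same bound, from one fact: an even convex function is non-decreasing on the positive half-line. The first claim then needs no calculation, and the second needs a single coefficient. The argument for the first claim also covers any convex measure of error and any differentiable model trained with the squared loss. Finally, we give a short, corrected treatment of the companion theorem on the current loss.

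## 1. Introduction

A teacher usually starts with easy exercises and keeps the hard ones for later. Curriculum learning applies this habit to the training examples of a learning algorithm (Bengio et al., 2009). Weinshall, Cohen and Amir (2018), henceforth WCA, gave it a theoretical basis for stochastic gradient descent (SGD) in linear regression. They scored each example by its loss under the optimal hypothesis, and proved that a lower score yields more expected progress.

Their proof computes the progress in full. It introduces hyperspherical coordinates, splits the step into axial and perpendicular components, and expands the progress into five terms. It then cancels two of them and differentiates the rest. Weinshall & Amir (2020) give the same proof, and we know of no other published proof of this theorem. Related one-step expansions appear in machine teaching (Liu et al., 2017; Yengera et al., 2021). The shortest existing route we know is to specialize the bias–variance decomposition of the least-mean-squares algorithm (e.g., Défossez & Bach, 2014), which also computes the progress in full.

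In Section 2 we prove the theorem from the shape of the progress as a function of difficulty and distance. This function is even in both variables and concave in the difficulty. It is convex in the distance exactly when the step size bound holds. The convexity fact we apply is classical: it underlies the contraction principle for random signs (see Ledoux & Talagrand, 1991, Chapter 4) and the theory of mean-preserving spreads (Rothschild & Stiglitz, 1970). Our contribution is to observe that both halves of the theorem are instances of it.

In the same section we treat WCA's second theorem, on the current loss, whose printed statement and proof need corrections. In Section 3 we apply the argument to (i) nonlinear models and (ii) whole training runs of the linear model. No outside result is used in the proofs.

## 2. Theoretical analysis

Section 2.1 recalls the setting of WCA, and Section 2.2 contains the proofs.

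### 2.1 Notations and definitions

An example is a pair $(\mathbf x,y)\in\mathbb R^{d+1}\times\mathbb R$, where the last coordinate of $\mathbf x$ is $1$. The loss of hypothesis $\mathbf w$ is $(\mathbf x\cdot\mathbf w-y)^2$, and $\bar{\mathbf w}$ minimizes the expected loss. With step size $\eta>0$, the SGD update is

$$
\mathbf w_{t+1}=\mathbf w_t-2\eta\,(\mathbf x\cdot\mathbf w_t-y)\,\mathbf x. \tag{1}
$$

**Definition 1 (Difficulty score).** The difficulty of $(\mathbf x,y)$ is $\Psi=|\mathbf x\cdot\bar{\mathbf w}-y|$.

WCA assume that the distribution of $\mathbf x$ given $\Psi$ does not depend on $\Psi$, and that the two labels compatible with $\mathbf x$ and $\Psi$ have equal probability. An example of difficulty $\Psi$ is therefore obtained by drawing $\mathbf x$ and an independent fair sign $\sigma=\pm1$, and setting

$$
y=\mathbf x\cdot\bar{\mathbf w}+\sigma\Psi. \tag{2}
$$

Write $\mathbf w_t=\bar{\mathbf w}+\lambda\mathbf u$ with $\lambda\ge0$ and $\|\mathbf u\|=1$. As in WCA, the direction $\mathbf u$ stays fixed when the distance $\lambda$ varies. Let $r=\|\mathbf x\|$, and let $\vartheta$ be the angle between $\mathbf x$ and $-\mathbf u$, so that $\mathbf x\cdot\mathbf u=-r\cos\vartheta$. The moments $\mathbb E[r^2]$ and $\mathbb E[r^4\cos^2\vartheta]$ are taken to be finite, as their formulas also require.

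**Definition 2 (Expected convergence rate).** With the example drawn as in (2),

$$
\Delta(\lambda,\Psi)=\mathbb E\big[\|\mathbf w_t-\bar{\mathbf w}\|^2-\|\mathbf w_{t+1}-\bar{\mathbf w}\|^2\big].
$$

### 2.2 The linear regression loss

#### Easier examples give faster convergence

Substituting (2) into (1) gives

$$
\Delta(\lambda,\Psi)=\lambda^2-\mathbb E\,\|\lambda\mathbf v+2\eta\sigma\Psi\,\mathbf x\|^2,
\qquad \mathbf v=\mathbf u-2\eta(\mathbf x\cdot\mathbf u)\,\mathbf x. \tag{3}
$$

We use (3) to define $\Delta$ for all real $\lambda$ and $\Psi$.

**Lemma 1.** *An even convex function $\varphi:\mathbb R\to\mathbb R$ is non-decreasing on $[0,\infty)$.*

*Proof.* If $0\le s\le s'$, then $s\in[-s',s']$, so $\varphi(s)\le\max\{\varphi(-s'),\varphi(s')\}=\varphi(s')$. ∎

The following is Theorem 1 of WCA, with the denominator in their step size bound cleared.

**Theorem 1.** *For every step size, $\Delta$ is non-increasing in the difficulty $\Psi\ge0$. If*

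$$
\eta\,\mathbb E[r^4\cos^2\vartheta]\le\mathbb E[r^2\cos^2\vartheta], \tag{4}
$$

*then $\Delta$ is also non-decreasing in the distance $\lambda\ge0$.*

*Proof.* Negating either $\lambda$ or $\Psi$ has the same effect on the norm in (3) as negating the fair sign $\sigma$. Hence $\Delta$ is even in each variable.

The squared norm is convex, so $-\Delta$ is convex in $\Psi$. Lemma 1 gives the first claim.

In $\lambda$, the function $\Delta$ is a polynomial of degree at most two, and the coefficient of $\lambda^2$ is

$$
A=1-\mathbb E\|\mathbf v\|^2=4\eta\big(\mathbb E[r^2\cos^2\vartheta]-\eta\,\mathbb E[r^4\cos^2\vartheta]\big).
$$

Thus (4) says that $\Delta$ is convex in $\lambda$. Lemma 1 gives the second claim. ∎

The proof does not need WCA's closed formula for $\Delta$, but the formula can be read off afterwards.

**Corollary 1.** *We have $\Delta=A\lambda^2-4\eta^2\,\mathbb E[r^2]\,\Psi^2$. In particular, the decrease in $\Psi$ is strict. If (4) fails, then $\Delta$ strictly decreases in $\lambda$, so the bound is sharp.*

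*Proof.* By (3), $\Delta$ is a quadratic form in $(\lambda,\Psi)$ with the stated diagonal coefficients. Being even in $\Psi$, it has no mixed term. Finally, $r\ge1$, and $A<0$ when (4) fails. ∎

#### At fixed difficulty, higher current loss gives faster convergence

Fix $\lambda,\Psi>0$, and let $\Upsilon=|\mathbf x\cdot\mathbf w_t-y|$, so that $\Upsilon^2$ is the current loss. As in WCA, suppose that $r\cos\vartheta$ has a density $f$. Their analysis distinguishes four geometric regions, which we replace by the single variable

$$
b=\sigma\,\mathbf x\cdot(\mathbf w_t-\bar{\mathbf w}),
\qquad\text{with density}\quad g(b)=\frac{f(b/\lambda)+f(-b/\lambda)}{2\lambda}.
$$

By (2), $\mathbf x\cdot\mathbf w_t-y=\sigma(b-\Psi)$, and so $\Upsilon=|b-\Psi|$. The function that WCA denote by $\nabla$ becomes

$$
\nabla(\Upsilon)=\frac{g(\Psi+\Upsilon)-g(\Psi-\Upsilon)}{g(\Psi+\Upsilon)+g(\Psi-\Upsilon)}\in[-1,1],
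$$

defined where the denominator is positive.

**Lemma 2.** *The expected convergence rate given both $\Psi$ and $\Upsilon$ is*

$$
4\eta\,G(\Upsilon)-4\eta^2\Upsilon^2\,\mathbb E[r^2\mid\Upsilon],
\qquad G(\Upsilon)=\Upsilon^2+\Psi\Upsilon\,\nabla(\Upsilon).
$$

*Proof.* By (1),

$$
\|\mathbf w_t-\bar{\mathbf w}\|^2-\|\mathbf w_{t+1}-\bar{\mathbf w}\|^2=4\eta\,b(b-\Psi)-4\eta^2r^2\Upsilon^2,
$$

and $b(b-\Psi)=\Upsilon^2+\Psi(b-\Psi)$. Given $\Upsilon$, the variable $b-\Psi$ equals $\pm\Upsilon$ with probabilities proportional to $g(\Psi\pm\Upsilon)$. Its conditional mean is therefore $\Upsilon\nabla$. ∎

**Theorem 2.** *Suppose that on an interval of positive values of $\Upsilon$, the function $\nabla$ is differentiable and $\nabla'\ge1/\Upsilon-1/\Psi$. Then the expected convergence rate to first order in $\eta$, namely $4\eta G$, is strictly increasing on that interval.*

*Proof.* Since $\nabla\ge-1$,

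$$
G'=2\Upsilon+\Psi\nabla+\Psi\Upsilon\nabla'\ \ge\ 2\Upsilon-\Psi+(\Psi-\Upsilon)=\Upsilon>0. \qquad ∎
$$

WCA's Theorem 3 says that the monotonicity is reversed at some hypotheses when $\Psi$ is not fixed. The hypothesis $\mathbf w_t=\bar{\mathbf w}$ is one of them: there $\Upsilon=\Psi$, and Corollary 1 applies.

**Discussion.** Theorem 2 differs from its printed counterpart in two ways. Neither affects Theorem 1.

First, WCA obtain $\Psi^2+\Upsilon^2+2\Psi\Upsilon\nabla=\mathbb E[b^2\mid\Upsilon]$ in place of $G$. This omits the term $-\Psi b$, which has mean zero before conditioning on $\Upsilon$, but in general not after. As a check, their expression tends to $\Psi^2$ as $\Upsilon\to0$, although an example with zero current loss produces no step.

Second, our hypothesis is the inequality used in the last line of their proof, whereas their statement assumes $\nabla'\ge\Psi/\Upsilon-\Upsilon/\Psi$. Neither inequality can hold for all $\Upsilon>0$, because $\nabla$ is bounded and $1/\Upsilon$ is not integrable at $0$. This is why we work on an interval.

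If the printed inequality is required only where $\nabla$ is defined, it does not suffice. Take $\lambda=\Psi=1$, and let $f=g$ be the even density with

$$
g(9+s)=\tfrac54(1+5s),\qquad g(11+s)=\tfrac54(1-5s)\qquad(|s|<0.1),
$$

which vanishes elsewhere on $[0,\infty)$. Then $\nabla$ is defined exactly at the points $\Upsilon=8+s$, $10+s$ and $12+s$, where it equals $1$, $-5s$ and $-1$ respectively. The printed inequality holds throughout, since $\nabla'\ge-5>1/\Upsilon-\Upsilon$. Yet $G'(10)=20-50<0$.

## 3. Curriculum learning beyond one linear step

The first claim of Theorem 1 used only that the update is affine in the label and that the error is convex. We may therefore replace the squared distance by any convex function $D\ge0$ of the parameters, with expectations taken in $[0,\infty]$.

**Theorem 3.**

*(i) Let $h_{\mathbf w}(\mathbf x)$ be any model differentiable in $\mathbf w$, and let $y=h_{\bar{\mathbf w}}(\mathbf x)+\sigma\Psi$, with $\mathbf x$ and $\sigma$ drawn as before. After one SGD step on the loss $(h_{\mathbf w}(\mathbf x)-y)^2$ from a fixed $\mathbf w_t$, the error $\mathbb E\,D(\mathbf w_{t+1})$ is non-decreasing in $\Psi$.*

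*(ii) In the linear model, run $T$ steps from a fixed $\mathbf w_1$ on independent examples of prescribed difficulties $\Psi_1,\dots,\Psi_T$. Then $\mathbb E\,D(\mathbf w_{T+1})$ is non-decreasing in each $\Psi_k$.*

*Proof.* Let $\Psi$ be the difficulty being varied and $\sigma$ its sign. Condition on all inputs and all other signs. The final iterate then has the form $\mathbf m+\sigma\Psi\mathbf q$, where $\mathbf m$ and $\mathbf q$ depend on neither $\sigma$ nor $\Psi$. In (i) this holds with $\mathbf q=2\eta\,\partial h_{\mathbf w}(\mathbf x)/\partial\mathbf w$, evaluated at $\mathbf w_t$. In (ii) it holds because (1) is jointly affine in $(\mathbf w_t,y)$.

Averaging over $\sigma$ gives

$$
\tfrac12\big[D(\mathbf m+\Psi\mathbf q)+D(\mathbf m-\Psi\mathbf q)\big],
$$

which is even and convex in $\Psi$. Apply Lemma 1, then average over the remaining variables. ∎

In (ii), $D$ may be the regression risk itself. Part (i) covers differentiable deep networks when error is measured by any norm of $\mathbf w-\bar{\mathbf w}$. It does not cover their risk, which need not be convex, or the cross-entropy loss used in WCA's experiments.

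## 4. Summary and Discussion

We proved the main theorem of WCA at full strength from equation (3) and a one-line lemma. The coordinate system, the decomposition of the step, the five-term expansion and the derivatives are all unnecessary. The only quantity evaluated is $\|\mathbf v\|^2$, which supplies the explicit bound in the statement.

The bias–variance route starts from the same standard recursion as (3). It expands the square, shows that the mixed term has mean zero, and evaluates the other two terms to reach Corollary 1. That calculation is already short, so the saving over it lies mainly in what the proof requires. Our argument evaluates neither the mixed term nor the noise term. Its treatment of difficulty uses no inner product and no linearity of the model, which is why it also yields Theorem 3.

The proof also explains the role of difficulty in this model. Raising $\Psi$ moves the two possible next iterates away from a fixed midpoint, and no convex measure of error can benefit from that.
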